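# What a Gaussian Process Prior Is Worth in Sequential Contextual Ranking and Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a static allocation, a Gaussian process (GP) prior changes the probability of false selection (PFS) in contextual Ranking and Selection by only a bounded factor. We ask what the prior does when it also steers the sampling. We compare the GP-C-OCBA policy with C-OCBA, its flat-prior version, as the budget $n$ grows. We assume $m\ge2$ contexts, distinct rewards within each context, normal noise of known variance, a fixed positive definite prior, and a fixed initial sample from every alternative-context pair.

With two alternatives, we prove that $\log PFS=-\theta n/2-\kappa n^{2/3}+O(\sqrt n)$, with explicit $\theta$ and $\kappa$. The prior does not affect $\theta$, whereas $\kappa$ is zero for C-OCBA and positive for every GP prior. Thus GP-C-OCBA wins by a stretched-exponential factor on every such instance. With three or more alternatives this conclusion fails. A correlated prior can divide the error exponent by a factor of order $m$, even when the rewards are constant across contexts. For a fixed number of alternatives and a fixed range of noise levels, no larger loss is possible.

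## 1 INTRODUCTION

Ranking and Selection (R&S) is concerned with spending a budget of noisy observations so as to find the best of several alternatives. In contextual R&S, the rewards also depend on a context, such as a patient profile, and a best alternative is sought for each context. Similar contexts tend to have similar rewards, so it is natural to share information between them.

Cakmak, Gao and Zhou [1] do this with one GP per alternative. Their policy, GP-C-OCBA, inserts the GP posterior into the C-OCBA rule of Gao, Du and Chen [3] (see also [2]). They show that, under a static allocation, the posterior mean has the same large deviations rate as the sample mean [4]. They conclude that the two policies are asymptotically equivalent, and support the advantage of the GP by experiments and an informal argument.

The reasoning behind this equivalence is that a prior is forgotten as observations accumulate. However, the PFS of a sequential policy is determined by rare runs, and in those runs some pairs receive very few observations. In this work, we ask how much of the prior survives in the PFS, and whether what survives is helpful.

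Several works study the actual PFS of sequential allocation rules. Wu and Zhou [10] show that early misleading observations make the PFS of OCBA subexponential when the variances are estimated. Li and Wan [6] characterize when tracking a rate-optimal allocation forces a zero exponent. For known normal variances, this happens exactly when inferior alternatives tie. With two alternatives, C-OCBA is essentially the APT rule for thresholding bandits [7]. Ouhamma et al. [8] guarantee one quarter of the static exponent for a variant of APT that reports its answers at the time when the smallest index peaks, and we borrow this peak time in our proofs. Expansions beyond the exponent are available for static allocations [9]. To our knowledge, neither the exact exponent of C-OCBA nor the effect of the prior on the PFS of GP-C-OCBA has been determined before.

Under Assumption 2.1 below, our contributions are as follows.

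- For two alternatives, we find the exact exponent of both policies. It is more than half the optimal static exponent, and equals it only when all contexts are equally hard. False selections occur predominantly in the *easiest* contexts.
- For two alternatives, we also find the next term. Every GP prior improves $\log PFS$ by $\kappa n^{2/3}+O(\sqrt n)$. The constant $\kappa$ depends on the prior only through a leave-one-out precision.
- For three or more alternatives, we determine the exponent for independent priors and for strongly correlated priors, up to constants that depend on the number of alternatives and the noise range. The worst-case loss from correlation is a factor of order $m$. An explicit example shows a loss with three alternatives and three contexts.

## 2 PROBLEM FORMULATION

There are $K\ge2$ alternatives and $m\ge2$ contexts. Observations are independent, and those of the pair $(k,c)$ have distribution $\mathcal N(F(k,c),\sigma^2(k,c))$. The rewards $F$ are fixed and unknown, and $\pi^*(c)=\arg\max_kF(k,c)$. After $n$ observations, the policy reports $\pi^n(c)$. We write
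$$PFS^n(c)=P\big(\pi^n(c)\ne\pi^*(c)\big),\qquad PFS^n=P\big(\pi^n(c)\ne\pi^*(c)\text{ for some }c\big).$$
The worst-case PFS of [1], and its expected PFS with positive weights, are within constant factors of $PFS^n$. Our results therefore apply to both. We let $I_-$ and $I_+$ denote the lower and upper limits of $-\frac1n\log PFS^n$.

**Assumption 2.1.**

1. In each context, the $K$ rewards are distinct.
2. The noise variances are positive and known.
3. Every pair receives $n_0\ge1$ initial observations, where $n_0$ does not depend on $n$.
4. The prior is fixed. Either every alternative has a positive definite prior covariance matrix (a *GP prior*), or the prior is flat.

The letter $C$ and the notation $O(\cdot)$ stand for constants that may depend on the instance, the prior and $n_0$, but not on $n$ or the observations.

## 3 STATISTICAL MODEL

Alternative $k$ has prior mean $\mu_0(k,\cdot)$, covariance matrix $\Sigma_{0,k}$, and precision matrix $Q_k=\Sigma_{0,k}^{-1}$. The flat prior has $Q_k=0$ for all $k$. At time $t$, let $N_t(k,c)$ and $\bar Y_t(k,c)$ be the sample sizes and sample means. Suppressing $t$ and $k$, the posterior covariance and mean are
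$$V=(Q+D)^{-1},\qquad \mu=V(Q\mu_0+D\bar Y),\qquad D=\operatorname{diag}(N_c/\sigma_c^2).$$
We write $v_c=V_{cc}$ for the posterior variance, which does not increase with time. We also write $y=\bar Y-F$ and $\varepsilon=D^{1/2}y$.

**Lemma 3.1.** *There is $\gamma\in(0,1]$ such that the following hold for all sample sizes $N_c\ge1$.*

*(a) We have $D_c\le1/v_c\le D_c+Q_{cc}$, $\ \gamma D^{-1}\preceq V\preceq D^{-1}$, and $VDV\preceq V$. For $c\ne c'$, $|V_{cc'}|\le C/(N_cN_{c'})$.*

*(b) $\mu_c-F_c=D_cv_c\,y_c+O\big((1+\max_{c'\ne c}|y_{c'}|)/N_c\big)$.*

*(c) $|\mu_c-F_c|\le(\|\varepsilon\|+C)\sqrt{v_c}$. If $Q$ is diagonal, $\|\varepsilon\|$ can be replaced by $|\varepsilon_c|$.*

*Proof.* Part (a) follows from $0\preceq Q\preceq CD$, the inequality $V_{cc}\ge1/(Q+D)_{cc}$, and the identity $V=D^{-1}-D^{-1}(Q-QVQ)D^{-1}$. Parts (b) and (c) follow from (a) and
$$\mu-F=VD^{1/2}\varepsilon+VQ(\mu_0-F).\qquad\square \tag{1}$$

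Consider a static allocation with fixed positive ratios. By (1) and part (a), the prior changes the mean and standard deviation of each estimated reward difference by factors $1+O(1/n)$. The Gaussian tail estimate then shows that it changes $PFS^n$ by a bounded factor. This is our baseline.

## 4 SAMPLING POLICY

After the initial stage, GP-C-OCBA [1, Algorithm 1] repeats the following steps, breaking ties by any fixed rule.

1. In each context, the *leader* is $b=\pi^t(c)=\arg\max_k\mu_t(k,c)$. Each *challenger* $k\ne b$ has the index
$$z_t(k,c)=\frac{\mu_t(b,c)-\mu_t(k,c)}{\sqrt{v_t(b,c)+v_t(k,c)}}.$$
2. Select the pair $(k,c)$ with the smallest index.
3. Sample $(b,c)$ if $N_t(b,c)/v_t(b,c)<\sum_{j\ne b}N_t(j,c)/v_t(j,c)$. Otherwise, sample $(k,c)$.

With the flat prior, this is C-OCBA with known variances.

## 5 CONVERGENCE ANALYSIS

### 5.1 Two Alternatives

Let $K=2$ and define
$$\Delta_c=\frac{|F(1,c)-F(2,c)|}{\sigma(1,c)+\sigma(2,c)},\qquad q_c=\sum_{k=1}^2\sigma^2(k,c)\,Q_k(c,c),\qquad \Gamma_e(x)=\sum_{c\ne e}\frac{x}{\Delta_c^2-x}.$$
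Call a context *easiest* if it attains $\Delta=\max_c\Delta_c$, and let $q$ be the smallest $q_c$ among the easiest contexts. The function $\Gamma=\Gamma_e$ is the same for every easiest $e$. It increases from $0$ to $\infty$ on $(0,\min_c\Delta_c^2)$. Define $\theta$ in this interval, and then $\lambda,\beta,\kappa$, by
$$\Gamma(\theta)=1,\qquad \lambda=\Gamma'(\theta)^{-1/2},\qquad \beta=\sqrt{\Delta^2-\theta},\qquad \kappa=\tfrac32\,(q\beta^2\lambda^4)^{1/3}.$$

**Theorem 5.1.** *Under Assumption 2.1 with $K=2$,*
$$\log PFS^n=-\frac{\theta}{2}\,n-\kappa\,n^{2/3}+O(\sqrt n).$$
*If $c$ is not an easiest context, then $PFS^n(c)/PFS^n\to0$.*

The proof is in Appendix B. Informally, the most likely failure begins with a misleading start in an easiest context, which pushes its index to about $\lambda\sqrt n$. The policy then ignores this context until it is too late. Under the flat prior, the initial observations can do this alone. A GP prior shrinks such outliers, so the misleading start must be spread over $s$ observations. The shrinkage costs $q\lambda^2n/(2s)$ in log-probability, and opposing the true gap for longer costs $\beta\lambda\sqrt{ns}$. The two costs balance at $s\asymp n^{1/3}$.

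Since $\kappa=0$ for the flat prior and $\kappa>0$ for every GP prior, we obtain the following comparison.

**Corollary 5.2.** *Under Assumption 2.1 with $K=2$, every GP prior satisfies*
$$\frac{PFS^n_{\text{GP-C-OCBA}}}{PFS^n_{\text{C-OCBA}}}=\exp\big(-\kappa n^{2/3}+O(\sqrt n)\big)\longrightarrow0 .$$

The prior is thus worth about $(2\kappa/\theta)n^{2/3}$ additional observations. Its mean plays no role, and the true rewards need not be smooth.

Correlation enters through $1/Q_k(c,c)$, the prior variance of $F(k,c)$ given the rewards of $k$ in all other contexts. Among priors with given marginal variances, the independent one therefore has the smallest $\kappa$. For example, take two equally hard contexts, unit noise and prior variances, and prior correlation $\varrho$. Then $\theta=\Delta^2/2$ and $\kappa=\frac32\Delta^2\big(16(1-\varrho^2)\big)^{-1/3}$.

The optimal static exponent is $\eta^*/2$, where $\eta^*=1/\sum_c\Delta_c^{-2}$ [3].

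**Corollary 5.3.** *We have $\eta^*/2<\theta\le\eta^*$, with equality if and only if all $\Delta_c$ are equal.*

*Proof.* The numbers $p_c=\eta^*/\Delta_c^2$ sum to one and are smallest at an easiest $e$. Hence
$$\Gamma(\eta^*)=\sum_{c\ne e}\frac{p_c}{1-p_c}\ge\sum_{c\ne e}\frac{p_c}{1-p_e}=1,$$
with equality exactly when all $p_c$ agree. Also, $\Gamma(\eta^*/2)=\sum_{c\ne e}p_c/(2-p_c)<1$. $\square$

Section 6.2 of [1] states the exponent $\eta^*/2$ for the flat prior. That calculation evaluates a fixed-allocation formula at the realized sampling ratios. Corollary 5.3 shows that it does not in general give the exponent of the sequential policy.

### 5.2 Three or More Alternatives

In context $c$, let $g_c$ be the gap between the two largest rewards, and let $\delta_c$ be the smallest gap between any two rewards. Define
$$H=\sum_cg_c^{-2}+\max_c\delta_c^{-2},\qquad \bar H=\sum_c\delta_c^{-2},$$
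so that $H/2\le\bar H\le mH$. With $V$ and $D$ evaluated for alternative $k$ at the end of the initial stage, let
$$\chi_k=\min\big\{\|\varepsilon\|^2:\ (VD^{1/2}\varepsilon)_c\ge\sqrt{v_c}\ \text{ for all }c\big\},\qquad \chi=\max_k\chi_k .$$
This is the cost of misleading the model about $k$ in all contexts at once. Lemma 3.1(a) gives $\chi_k\ge1$, and the flat prior has $\chi_k=m$.

Strong correlation makes $\chi_k$ small. Suppose that $\Sigma_{0,k}\to\nu\mathbf 1\mathbf 1^\top$ with $\nu>0$, as happens for squared exponential and Matérn kernels when the length-scales grow. Then $V\to(\nu^{-1}+\operatorname{tr}D)^{-1}\mathbf 1\mathbf 1^\top$. Taking $\varepsilon$ proportional to $D^{1/2}\mathbf 1$ gives
$$\limsup\chi_k\le1+\frac1{\nu\operatorname{tr}D}. \tag{2}$$

**Theorem 5.4.** *Let Assumption 2.1 hold with $K\ge3$. There is a constant $\alpha$, depending only on $K$ and the smallest and largest noise levels, such that:*

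*(a) for every prior, $1/(\alpha\bar H)\le I_-\le I_+\le\alpha/H$;*

*(b) if all $Q_k$ are diagonal, including the flat case, then $I_-\ge1/(\alpha H)$;*

*(c) for every prior, $I_+\le\alpha\chi/\bar H$.*

The exponent is therefore of order $1/H$ for independent priors, and of order $1/\bar H$ when $\chi$ is bounded. Relative to C-OCBA, a GP prior gains at most a constant factor in the exponent and loses at most a factor of order $m$.

This loss is attained for every $K\ge3$. Take unit noise, $F(1,c)=1$, and $F(k,c)=-(k-2)/\sqrt m$ for $k\ge2$. Then $H=2m$ and $\bar H=m^2$. By (2), $\chi\le2$ for unit prior variance and sufficiently long length-scales.

The reason is that a single misleading start now removes the best alternative from every context. The policy then spends its budget separating nearly tied inferior alternatives. The next result gives explicit constants.

**Proposition 5.5.** *Let Assumption 2.1 hold with $K=3$, unit noise, and $F(\cdot,c)=(M,2,0)$ for all $c$, where $M\ge100$. Then C-OCBA has $I_-\ge\frac14(1-6m/M)$, while GP-C-OCBA has $I_+\le\chi_1/(2m)$.*

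For $m=3$ and unit prior variance, (2) shows that the second bound is at most $2/9+o(1)$ as the length-scales grow. The first bound tends to $1/4$ as $M$ grows. So GP-C-OCBA can be exponentially worse than C-OCBA although the rewards are constant across contexts. The prior mean may even equal the true rewards. Both results are proved in Appendix C.

## 6 CONCLUSION

We showed that the GP prior leaves an unbounded effect on the PFS of GP-C-OCBA. With two alternatives, it always helps, at the scale $n^{2/3}$ in the logarithm. With more alternatives, correlation can reduce the exponent by a factor of order $m$. These are large-budget statements for fixed priors and known variances, so they do not conflict with the small-budget gains reported in [1]. The exact exponent for $K\ge3$ remains open.

## REFERENCES

[1] S. Cakmak, S. Gao, and E. Zhou. 2022. Contextual Ranking and Selection with Gaussian Processes. arXiv:2201.07782.

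[2] J. Du, S. Gao, and C.-H. Chen. 2022. A Contextual Ranking and Selection Method for Personalized Medicine. arXiv:2206.12640.

[3] S. Gao, J. Du, and C.-H. Chen. 2019. Selecting the Optimal System Design under Covariates. In *15th International Conference on Automation Science and Engineering*.

[4] P. Glynn and S. Juneja. 2004. A Large Deviations Perspective on Ordinal Optimization. In *Proceedings of the 2004 Winter Simulation Conference*.

[5] E. Kaufmann, O. Cappé, and A. Garivier. 2016. On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models. *Journal of Machine Learning Research* 17.

[6] Z. Li and Y. Wan. 2026. Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations. arXiv:2611.41669.

[7] A. Locatelli, M. Gutzeit, and A. Carpentier. 2016. An Optimal Algorithm for the Thresholding Bandit Problem. arXiv:1605.08671.

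[8] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. 2021. Online Sign Identification: Minimization of the Number of Errors in Thresholding Bandits. arXiv:2110.09133.

[9] X. Shi, Y. Peng, and B. Tuffin. 2024. Series Expansion of Probability of Correct Selection for Improved Finite Budget Allocation in Ranking and Selection. arXiv:2411.10695.

[10] D. Wu and E. Zhou. 2018. Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms. arXiv:1811.12183.

## A PRELIMINARIES

Generate $n$ observations of every pair in advance, and let $W_{k,c}(s)$ be the sum of the first $s$ standardized noise terms of $(k,c)$. With $0/0=0$, define the *energy*
$$\mathcal E(c)=\sum_k\max_{1\le s\le s'\le n}\left[\frac{W_{k,c}(s)^2}{s}+\frac{(W_{k,c}(s')-W_{k,c}(s))^2}{s'-s}\right],\qquad \mathcal E=\sum_c\mathcal E(c).$$
It is a maximum of at most $n^{2Km}$ chi-square variables, each with at most $2Km$ degrees of freedom. A union bound and Chernoff's bound give
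$$P(\mathcal E\ge x)\le n^{3Km}e^{-(1-1/n)x/2}. \tag{3}$$
At all times, $\sum_k\varepsilon(k,c)^2\le\mathcal E(c)$. Each single standardized noise term is at most $\sqrt{\mathcal E}$ in absolute value.

Let $\ell$ be the maximum of $\min_{k,c}z_t(k,c)$ over the times $t\le n$ from the end of the initial stage on, and let $\tau$ be a time attaining it. Every selected index is at most $\ell$, and every index at time $\tau$ is at least $\ell$. We write $T_t(c)=\sum_kN_t(k,c)$ and $T_c=T_n(c)$.

Finally, Lemma 3.1(a) gives, for every pair,
$$N/\sigma\le\sqrt{N/v}\le N/\sigma+C. \tag{4}$$

## B PROOF OF THEOREM 5.1

Within a context, let subscripts 1 and 2 denote the better and the worse alternative. Put $\varsigma=\sigma_1+\sigma_2$ and
$$Z_t(c)=\frac{\mu_1-\mu_2}{\sqrt{v_1+v_2}},\qquad X_t(c)=W_1(N_1)-W_2(N_2).$$
The index of the context is $|Z_t(c)|$, and a false selection in $c$ implies $Z_n(c)\le0$.

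The policy always samples an alternative with the smaller value of $N/v$. By (4) and induction, $|N_1/\sigma_1-N_2/\sigma_2|\le C$. Thus, with $T=T_t(c)$,
$$N_k=\frac{\sigma_k}{\varsigma}T+O(1),\qquad v_k=\frac{\sigma_k\varsigma}{T}\big(1+O(1/T)\big). \tag{5}$$
Together with Lemma 3.1(b), this yields
$$\sqrt T\,Z_t(c)=\Delta_cT+X_t(c)+O(1+\|y_t\|_\infty). \tag{6}$$
The norm runs over all pairs. For the flat prior, it can be restricted to context $c$.

### B.1 Upper Bound on the PFS

Consider an outcome with a false selection in context $e$ and
$$\mathcal E\le\theta n+(2\kappa+1)n^{2/3}. \tag{7}$$
We show that, for large $n$, the context $e$ is easiest and $\mathcal E\ge\theta n+2\kappa n^{2/3}-C\sqrt n$. By (3), this proves the upper bound. Combined with Section B.2, it also proves the last assertion of the theorem.

Under (7), the error in (6), every single noise term, every $Z_t(c)$, and $\ell$ are all $O(\sqrt n)$. Let $S_c=T_\tau(c)$, and define
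$$A_c=\sum_k\frac{W_k(N_\tau)^2}{N_\tau},\qquad B_c=\sum_k\frac{(W_k(N_n)-W_k(N_\tau))^2}{N_n-N_\tau},$$
where the counts are those of $(k,c)$. Then $\mathcal E\ge\sum_c(A_c+B_c)$ and $A_c\ge X_\tau(c)^2/S_c$. Applying $w^2/N\ge2aw-a^2N$ term by term gives, for every $a\ge0$,
$$A_c+B_c\ge2a|X_n|-a^2T_c,\qquad B_c\ge2a|X_n-X_\tau|-a^2(T_c-S_c). \tag{8}$$
Below, $x$ ranges over a fixed compact neighborhood of $\theta$ in $(0,\min_c\Delta_c^2)$.

**Step 1: The cost of using the budget.** Apply (6) at the last time context $c$ was selected. This gives $|X_n(c)|\ge\Delta_cT_c-\ell\sqrt{T_c}-C\sqrt n$, which is also trivially true if $c$ was never selected. With $a=x/\Delta_c$,
$$\begin{aligned}2a|X_n(c)|-a^2T_c&\ge xT_c+(x-a^2)T_c-2a\ell\sqrt{T_c}-C\sqrt n\\&\ge xT_c-\frac{x\,\ell^2}{\Delta_c^2-x}-C\sqrt n .\end{aligned} \tag{9}$$
Sum over all contexts with a fixed $x>\theta$, and use (7) and (8). It follows that $\ell^2\ge n/C$.

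**Step 2: The cost of failing.** Write $s=S_e$, $Z=Z_\tau(e)$ and $\beta_x=\sqrt{\Delta_e^2-x}$. By (6) at times $\tau$ and $n$,
$$X_\tau(e)-X_n(e)\ge\sqrt s\,Z+\Delta_e(T_e-s)-C\sqrt n .$$
Use (8) with $a=\Delta_e+\beta_x\operatorname{sign}Z>0$. Since $2a\Delta_e-a^2=x$,
$$B_e\ge x(T_e-s)+2\sqrt s\,(\Delta_eZ+\beta_x|Z|)-C\sqrt n .$$
Adding $A_e$ and completing the square gives
$$A_e+B_e\ge xT_e+(|Z|+\beta_x\sqrt s)^2+\big[A_e-(Z-\Delta_e\sqrt s)^2\big]-C\sqrt n . \tag{10}$$

**Step 3: No other context is starved at time $\tau$.** We claim that $S_c\ge n/C$ for all $c\ne e$ and large $n$. Suppose not. Then there is a sequence of outcomes satisfying (7), with $n\to\infty$ and $e$ fixed, along which every $S_c/n$ converges and
$$\mathcal J=\{c:S_c/n\to0\}$$
contains a context other than $e$.

Take $x=\theta$. For $c\in\mathcal J$, we have $X_\tau(c)=o(n)$, because $X_\tau(c)^2\le S_c\mathcal E$. So for $c\in\mathcal J\setminus\{e\}$, (8) shows that $B_c$ alone is at least the right side of (9), up to $o(n)$. If $e\in\mathcal J$, Step 2 gives $B_e\ge\theta T_e-o(n)$. If $e\notin\mathcal J$, then (6) shows that the bracket in (10) is at least $-o(n)$. Since $\Gamma_e(\theta)\le1$, summing over contexts gives
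$$\mathcal E\ge\theta n-\ell^2\,\mathbf 1\{e\in\mathcal J\}+\sum_{c\in\mathcal J}A_c-o(n). \tag{11}$$

We now bound the last sum. Let $\varepsilon$ collect the standardized errors of all pairs at time $\tau$, and label the two alternatives in the same way in all contexts. By (1), up to sign,
$$Z_\tau(c)=\phi_c^\top\varepsilon+O(\sqrt{S_c}),$$
where $\phi_c$ consists of the $c$-th rows of $V_1D_1^{1/2}$ and $-V_2D_2^{1/2}$, divided by $\sqrt{v_1+v_2}$. For $c\in\mathcal J$, the entries of $\phi_c$ at contexts outside $\mathcal J$ are $O(n^{-1/2})$ by Lemma 3.1(a). Let $\varepsilon_{\mathcal J}$ be $\varepsilon$ with those entries set to zero. Then
$$|\phi_c^\top\varepsilon_{\mathcal J}|\ge\ell-o(\sqrt n)\quad(c\in\mathcal J),\qquad \|\varepsilon_{\mathcal J}\|^2=\sum_{c\in\mathcal J}A_c .$$

By Lemma 3.1(a), the Gram matrix of the $\phi_c$ is dominated by the correlation matrix of $V_1+V_2$, whose eigenvalues are at least $\gamma$. Hence $\|\phi_c\|\le1$, and the Gram matrix of any two of these vectors has norm at most $2-\gamma$.

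If $e\notin\mathcal J$, one context gives $\|\varepsilon_{\mathcal J}\|^2\ge\ell^2-o(n)$. If $e\in\mathcal J$, two contexts give $\|\varepsilon_{\mathcal J}\|^2\ge2\ell^2/(2-\gamma)-o(n)$. In both cases, (11) gives $\mathcal E\ge\theta n+\gamma\ell^2/2-o(n)$. This contradicts (7), because $\ell^2\ge n/C$.

**Step 4: The effect of the prior.** By Step 3, all errors $y$ outside context $e$ are $O(1)$ at time $\tau$. Lemma 3.1(b), (5) and the Cauchy-Schwarz inequality give, in context $e$,
$$|Z-\Delta_e\sqrt s|\le\omega\sqrt{A_e}+C,\qquad \omega^2=\frac{\sum_kD_kv_k^2}{\sum_kv_k}\le1 .$$
Write $1/v_k=D_k+q_k'$. The Schur complement formula and Step 3 give $q_k'=Q_k(e,e)-O(1/n)$. Hence, by (5),
$$1-\omega^2=\frac{\sum_kq_k'v_k^2}{\sum_kv_k}\ge\frac{q_e}{s+C}-O(1/n).$$
Since $\omega^{-2}\ge2-\omega^2$, the bracket in (10) is at least $q_e(Z-\Delta_e\sqrt s)^2/(s+C)-C\sqrt n$. Add (9) for all $c\ne e$, and recall that $|Z|\ge\ell$. We obtain
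$$\mathcal E\ge xn+\ell^2\big(1-\Gamma_e(x)\big)+2\beta_x\ell\sqrt s+\frac{q_e(Z-\Delta_e\sqrt s)^2}{s+C}-C\sqrt n . \tag{12}$$

Take $x=\theta$. If $e$ is not easiest, then $\Gamma_e(\theta)<1$, and (12) contradicts (7). So $e$ is easiest, and (12) also forces $s=O(n^{1/3})$.

Next take $x=\theta+n^{-1/6}$. Since $\Gamma(x)=1+\lambda^{-2}n^{-1/6}+O(n^{-1/3})$, (7) and (12) give $\ell^2\ge\lambda^2n(1-Cn^{-1/6})$.

Return to $x=\theta$ and put $s'=s+C$. We have $(Z-\Delta\sqrt s)^2\ge\ell^2-2\Delta\ell\sqrt s$ and $q_e\ge q$. The arithmetic-geometric mean inequality gives
$$\begin{aligned}\mathcal E-\theta n&\ge2\beta\ell\sqrt{s'}+q\ell^2/s'-C\sqrt n\\&\ge3(q\beta^2\ell^4)^{1/3}-C\sqrt n\ \ge\ 2\kappa n^{2/3}-C\sqrt n .\end{aligned}$$

### B.2 Lower Bound on the PFS

**Change of measure.** Under a new law $\tilde P$, the $j$-th observation of a pair is $F+\sigma(\xi_j+h)$. Here the $\xi_j$ are independent standard normal variables, and the shift $h$ is determined by the past.

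Let $G$ be the event that $|\sum_{j\le s}\xi_j|\le C\sqrt s$ for all pairs and all $s\le n$. Kolmogorov's inequality on each dyadic block, and the independence of the blocks, give $\tilde P(G)\ge n^{-C}$ for a suitable constant in the definition of $G$.

The likelihood ratio of the $n$ observations is $dP/d\tilde P=\exp(-\sum h\xi-\frac12\sum h^2)$. In our constructions, each pair has at most two stretches of constant nonzero shift. A stretch with shift $h$ ends by observation $Cn/h^2$. Hence $\sum h\xi=O(\sqrt n)$ on $G$. If $G$ implies a false selection and $\sum h^2\le J$, then
$$PFS^n\ge\exp(-J/2-C\sqrt n). \tag{13}$$

We say that an observation receives the *push* $p$ if $h=-p$ when the better alternative is sampled, and $h=p$ otherwise. Either way, $X$ decreases by $p$.

Fix an easiest context $e$ with $q_e=q$, and a level $L\asymp\sqrt n$. In each context $c\ne e$, give the push $\theta/\Delta_c$ to the first
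$$n_c=\big\lfloor L^2\Delta_c^2/(\Delta_c^2-\theta)^2\big\rfloor$$
observations. By the definitions of $\theta$ and $\lambda$,
$$\sum_{c\ne e}(n_c+1)\ge L^2/\lambda^2,\qquad \sum_{c\ne e}n_c\,\theta^2/\Delta_c^2\le\theta L^2/\lambda^2-L^2 . \tag{14}$$
In both cases below, the error in (6) for these contexts is $O(n^{1/3})$ on $G$. So
$$|Z_t(c)|\le L+C_1\qquad\text{whenever }c\ne e\text{ and }T_t(c)\le n_c . \tag{15}$$
Indeed, if $T_t(c)\ge n^{2/3}$, then (6) gives $Z_t(c)=(\Delta_c-\theta/\Delta_c)\sqrt{T_t(c)}+O(1)$. Otherwise $Z_t(c)=O(n^{1/3})$.

**Flat prior.** Take $L=\lambda\sqrt n$ and a large constant $R$. Shift the initial observations in context $e$ by $h=-a\sigma_1$ and $h=a\sigma_2$ for the two alternatives, where $a\sqrt{n_0(\sigma_1^2+\sigma_2^2)}=L+R$. On $G$, the initial value of $Z(e)$ is below $-L-C_1$. By (14) and (15), context $e$ is never selected, so its selection is false. The cost is $J=\theta n-L^2+(L+R)^2=\theta n+O(\sqrt n)$.

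**GP prior.** With a large constant $R$, let
$$s=\big\lceil(q\lambda\sqrt n/\beta)^{2/3}\big\rceil,\qquad \bar s=\big\lfloor\lambda\sqrt{ns}/\beta-\sqrt n\big\rfloor,\qquad L=\lambda\sqrt{n-\bar s},$$
$$p=\frac{L+\Delta\sqrt s+R}{\sqrt s}\Big(1+\frac q{2s}\Big).$$
Thus $s\asymp p\asymp n^{1/3}$ and $\bar s\asymp n^{2/3}$. In context $e$, give the first $s$ observations the push $p$, and the next $\bar s-s$ observations the push $\Delta-\beta$. We work on $G$. For large $n$, the constants below do not depend on $R$.

While $T=T_t(e)\le s$, Lemma 3.1(b) gives
$$\mu_1-\mu_2=\varsigma\Delta-p\sum_k\sigma_kD_kv_k+O(T^{-1/2}).$$
This is negative, since $D_kv_k$ is bounded away from zero.

Now let $T=s$. Write $1/v_k=D_k+q_k'$ and $q'=\sum_k\sigma_k^2q_k'$, so that $0\le q'\le q$. The $O(1)$ terms for $N_1$ and $N_2$ in (5) sum to zero, which gives $\sum_k1/D_k=\varsigma^2/s+O(s^{-3})$. Consequently,
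$$\sum_k\sigma_kD_kv_k=\varsigma\Big(1-\frac{q'}s+O(s^{-2})\Big),\qquad \sum_kv_k=\frac{\varsigma^2}s\Big(1-\frac{q'}s+O(s^{-2})\Big).$$
Whatever the current sample sizes of the other contexts, it follows that
$$Z_t(e)\le\Delta\sqrt s-p\sqrt s\Big(1-\frac q{2s}-\frac C{s^2}\Big)+C\le-L-R+C_2 .$$
Choose $R>C_1+C_2$. By (15), context $e$ cannot receive observation $s+1$ until every other context $c$ has more than $n_c$ observations. By (14), those contexts then hold at least $n-\bar s$ observations. Hence $T_e\le\bar s$.

For $s\le T\le\bar s$, (6) and $L\sqrt s=\lambda\sqrt{ns}+O(n^{1/3})$ give
$$\sqrt T\,Z_t(e)\le-L\sqrt s+\beta\bar s+O(n^{1/3})\le-\beta\sqrt n+O(n^{1/3})<0 .$$
So the selection in $e$ is false.

It remains to compute the cost. We have $p^2s=L^2+2\Delta L\sqrt s+qL^2/s+O(\sqrt n)$ and $(\Delta-\beta)^2-\theta=-2\beta(\Delta-\beta)$. Therefore we may take
$$\begin{aligned}J&=p^2s+(\Delta-\beta)^2\bar s+\theta(n-\bar s)-L^2\\&=\theta n+2\beta\lambda\sqrt{ns}+q\lambda^2n/s+O(\sqrt n)\\&=\theta n+2\kappa n^{2/3}+O(\sqrt n).\end{aligned}$$
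Inequality (13) completes the proof. $\square$

## C PROOFS OF THEOREM 5.4 AND PROPOSITION 5.5

In this appendix, $\alpha$ denotes constants that depend only on $K$ and the extreme noise levels $\sigma_{\min},\sigma_{\max}$.

**Lemma C.1.** *Suppose that $|\mu_t(k,c)-F(k,c)|\le r_c\sqrt{v_t(k,c)}$ for all $k$ and all times $t\le n$.*

*(i) If $\ell>3r_c$, then the selection in $c$ is correct and $T_c\ge\ell^2/(\alpha g_c^2)-C$.*

*(ii) In all cases, $T_c\le\alpha(\ell^2/g_c^2+r_c^2/\delta_c^2)+C$.*

*Proof.* Write $r=r_c$. The error in any difference $\mu_j-\mu_k$ is at most $\sqrt2\,r\sqrt{v_j+v_k}$.

(i) At time $\tau$, the leader $b$ and every challenger $k$ satisfy
$$F_b-F_k\ge(\ell-\sqrt2r)\sqrt{v_b+v_k}>\sqrt2\,r\sqrt{v_b+v_k}.$$
So $b$ is the best alternative. It remains the leader, because the variances do not increase. For the second best $k$, the same display gives $g_c\ge\frac12\ell\sqrt{v_k}$. Lemma 3.1(a) turns this into the bound on $T_c$.

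(ii) Suppose that a challenger $k$ is sampled with $N_k\ge C$. By the sampling rule and (4), $v_b+v_k\le\alpha/N_k$. If the leader is the best alternative, then $g_c\le(\ell+\sqrt2r)\sqrt{v_b+v_k}$. Otherwise the best alternative is a challenger with index at most $\sqrt2r$. Then $k$ also has index at most $\sqrt2r$, and $\delta_c\le2\sqrt2\,r\sqrt{v_b+v_k}$. In both cases,
$$N_k\le U:=\alpha(\ell^2/g_c^2+r^2/\delta_c^2)+C .$$

Enlarge $\alpha$ so that any two alternatives with more than $U$ observations are ranked correctly. An alternative with more than $U$ observations can then be sampled only as the leader, and only while all better alternatives have at most $U$ observations. At such a time, (4) gives $N_b\le\alpha\max_{j\ne b}N_j+C$. Induction from the worst alternative to the best proves (ii). $\square$

### C.1 Lower Bounds on the Exponent

By Lemma 3.1(c), we may take $r_c=\sqrt{\mathcal E}+C$ for every prior, and $r_c=\sqrt{\mathcal E(c)}+C$ for diagonal priors. A false selection in $e$ implies $\ell\le3r_e$. Summing part (ii) over the contexts then gives
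$$n\le\alpha\Big(r_e^2\sum_cg_c^{-2}+\sum_cr_c^2\delta_c^{-2}\Big)+C .$$
The right side is at most $\alpha\bar H\mathcal E+C$ in general, and at most $\alpha H\mathcal E+C$ for diagonal priors. By (3), this proves (b) and the first inequality in (a).

### C.2 Upper Bounds on the Exponent

We use the standard change-of-measure inequality (see [5]):
$$\mathrm{KL}(\tilde P\|P)\ge\tilde P(A)\log\frac1{P(A)}-\log2,$$
for any event $A$ determined by the $n$ observations. Thus $I_+\le J$ whenever a false selection has $\tilde P$-probability tending to one and the divergence is at most $Jn+o(n)$.

Each $\tilde P$ below shifts the means of some observations. The divergence is half the expected sum of the squared standardized shifts. By (3), the noise around the shifted means has energy $O(\log n)$ with probability tending to one, and we work on that event.

**First bound: $I_+\le\alpha/\sum_cg_c^{-2}$.** Exchange the two largest rewards in one context $e$. Lemma C.1 applies to the new instance, with the same gaps and $r_c=O(\sqrt{\log n})$. Part (ii) gives $\ell^2\ge n/C$. Part (i) then shows that the selection is correct for the new instance, and so false for the original one. It also gives $\ell^2\sum_cg_c^{-2}\le\alpha n+C$. By (ii) again,
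$$g_e^2T_e\le\alpha n\Big/\sum_cg_c^{-2}+O(\log n).$$
The divergence is at most $g_e^2\tilde E[T_e]/(2\sigma_{\min}^2)$, and $T_e\le n$ always. The bound follows.

**Second bound: $I_+\le\alpha\delta_e^2$ for every $e$.** Let $\{i,j\}$ attain $\delta_e$. If this pair contains $\pi^*(e)$, then $\delta_e=g_e$ and the first bound applies.

Otherwise, choose a constant $s\ge n_0$ with $s\ge\sigma^2(k,e)Q_k(e,e)$ for all $k$, and let $R=6\delta_e\sqrt n/\sigma_{\min}$. For each $k\notin\{i,j\}$, lower the first $s$ observations of $(k,e)$ by $R\sigma_k/\sqrt s$. The divergence is at most $KR^2/2$.

As long as none of these pairs has more than $s$ observations, Lemma 3.1(b) gives
$$\mu(k,e)=-D_kv_k\,R\sigma_k/\sqrt s+O(\sqrt{\log n}).$$
So the leader $b$ in context $e$ lies in $\{i,j\}$. The other member of $\{i,j\}$ has index at most $\delta_e/\sqrt{v_b}+O(\sqrt{\log n})$.

If $(k,e)$ has exactly $s$ observations, then $D_kv_k\ge\frac12$. For large $n$, its index is at least
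$$\frac R3\min\Big\{1,\frac{\sigma_k}{\sqrt{s\,v_b}}\Big\}.$$
This exceeds the previous bound, because $1/C\le1/v_b\le n/\sigma_{\min}^2+C$. Hence $(k,e)$ is never sampled again, and the final selection in $e$ is false.

The first two bounds together give $I_+\le\alpha/H$, which completes (a).

**Third bound.** Suppose that $\pi^*(c)\notin\{i,j\}$ for some $c$. We show that
$$I_+\le\frac{\sum_{k\notin\{i,j\}}\chi_k}{2H_{ij}},\qquad H_{ij}=\sum_c\frac{(\sigma(i,c)+\sigma(j,c))^2}{(F(i,c)-F(j,c))^2}. \tag{16}$$
Fix $\eta>0$ and let $R^2=(1+\eta)n/H_{ij}$. For each $k\notin\{i,j\}$, let $\varepsilon^k$ attain $\chi_k$, and lower each initial observation of $(k,c)$ by $R\,\varepsilon^k_c\,\sigma(k,c)/\sqrt{n_0}$. The divergence is $R^2\sum_{k\notin\{i,j\}}\chi_k/2$.

Until one of these alternatives is selected, (1) gives
$$\mu(k,c)\le-R\sqrt{v(k,c)}+O(\sqrt{\log n})\qquad\text{for all }c,$$
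with $v(k,c)$ at its initial value. So all leaders lie in $\{i,j\}$.

Suppose that such an alternative is selected for the first time before time $n$. Its index is at least $\sqrt n/C$. In every context, the index comparing $i$ and $j$ is at least as large, and it is at most
$$\frac{|F(i,c)-F(j,c)|}{\sqrt{v(i,c)+v(j,c)}}+O(\sqrt{\log n}).$$
Hence $v(i,c)+v(j,c)=O(1/n)$ for all $c$, and the selected index is in fact at least $R(1-o(1))$. By Lemma 3.1(a) and the Cauchy-Schwarz inequality,
$$v(i,c)+v(j,c)\ge\frac{(\sigma(i,c)+\sigma(j,c))^2}{T_c+C}.$$
Summing the resulting lower bounds on $T_c$ gives $n\ge(1-o(1))R^2H_{ij}$, a contradiction. So all leaders stay in $\{i,j\}$, and some selection is false. Letting $\eta\to0$ proves (16).

To prove (c), choose $\{i,j\}$ with $\sum_c(F(i,c)-F(j,c))^{-2}\ge\bar H/K^2$. Such a pair exists because each $\delta_c$ is attained by some pair. If it contains the best alternative of every context, then $\sum_cg_c^{-2}\ge\bar H/K^2$, and the first bound applies because $\chi\ge1$. Otherwise (16) applies. $\square$

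### C.3 Proof of Proposition 5.5

The bound for GP-C-OCBA is (16) with $H_{23}=m$.

For C-OCBA, consider a false selection with $\mathcal E\le n$. The hypothesis of Lemma C.1 holds with $r_c=\sqrt{\mathcal E}$, so $\ell\le3\sqrt n$. Put $w=n/M$, take $n$ large, and fix a context. Any alternative with at least $w$ observations has its sample mean within $\sqrt M$ of its reward. Since $(M-2-2\sqrt M)\sqrt{w/2}>3\sqrt n$, we obtain:

$(*)$ If alternatives $1$ and $k\in\{2,3\}$ both have at least $w$ observations, then $1$ ranks above $k$, and their comparison is never selected.

A sampled challenger has no more observations than the leader. A sampled leader has fewer observations than the other two alternatives combined.

Suppose that $k\in\{2,3\}$ is sampled with $N_k\ge w$. By $(*)$, either it challenges the other member of $\{2,3\}$, or it leads while $N_1<w$. Hence $|N_2-N_3|\le w+1$ at all times.

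Suppose that alternative $1$ is sampled with $N_1\ge w$. By $(*)$, it leads, and the selected challenger has fewer than $w$ observations. Hence $N_1\le3w+2$ at all times.

Now consider the last time alternative $3$ is sampled, and suppose that $N_3\ge w$ then. We claim that
$$\frac{\bar Y_2-\bar Y_3}{\sqrt{1/N_2+1/N_3}}\le|\varepsilon_1| .$$
This is clear if $3$ leads. Otherwise $2$ leads and $N_2\ge w$, so $\bar Y_2\le M$. The left side is then the selected index. It is at most the index of alternative $1$, which is at most $(M-\bar Y_1)\sqrt{N_1}=|\varepsilon_1|$.

It follows that
$$\sqrt{2\min(N_2,N_3)}\le\frac2{\sqrt{1/N_2+1/N_3}}\le|\varepsilon_1|+\sqrt{\varepsilon_2^2+\varepsilon_3^2}\le\sqrt{2\mathcal E(c)} .$$
Therefore $T_c\le2\mathcal E(c)+6w+7$. This bound also holds if alternative $3$ is never sampled with $N_3\ge w$.

Summing over the contexts, every false selection satisfies $\mathcal E\ge\frac n2(1-6m/M)-C$. Inequality (3) completes the proof. $\square$
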